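\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[letterpaper,margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eop}{\hfill\rule{0.5em}{0.5em}}
\begin{document}

\title{A Short Proof of the Null CLT for the High-Dimensional LM Test
with Serially Correlated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the central limit theorem of Hounyo, Kao, and Kim
(2026) for $\Tr(R^{2})$, where $R$ is the sample correlation matrix of a large
Gaussian panel with independent, serially correlated rows. One integration by
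parts in one row gives an exact Stein identity for the statistic. The identity
has two random coefficients, and a law of large numbers shows that they
approach the centering correction and the variance. Centering, scaling, and
normality are thus obtained together, without Taylor expansions, Wick
calculations, a Hoeffding decomposition, martingales, or resolvents. The proof
also bounds the total variation error by $O(n^{-1/2})$. Two short additional
arguments recover the moment expansions with their $O(n^{-1})$ remainders and
the limit under local alternatives.
\end{abstract}

\section{Introduction}

Breusch and Pagan (1980) proposed testing cross-sectional independence with
the sum of squared sample correlations. Schott (2005) shows that this Lagrange
multiplier (LM) statistic is asymptotically normal when the number of units $n$
is proportional to the number of periods $T$, and Chen and Shao (2012) obtain
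a Berry--Esseen bound by Stein's method of exchangeable pairs. Both take the
observations to be independent over time. Hounyo, Kao, and Kim (2026),
henceforth HKK, allow a common temporal covariance matrix $\Gamma$. Their main
theorem is a null central limit theorem (CLT) whose centering and scaling are
explicit in the spectral moments of $\Gamma$.

We know of two routes to such a theorem. HKK expand the mean, variance, and
covariance of squared correlations by Taylor's formula and Wick's theorem.
They then form a Hoeffding decomposition and verify the conditions of a
martingale CLT. The expansions must go beyond first order because their errors
are summed over $n^{2}$ pairs and $n^{3}$ triples. The second route uses the
fact that the sample correlation matrix $R$ has, up to scale, the same nonzero
eigenvalues as the spatial-sign covariance matrix of the rows. Li and Zhou
(2017, Thm.~2.2 and Cor.~2.1) and Li, Wang, Yao, and Zhou (2022) prove CLTs
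for general linear spectral statistics of that matrix. These give the
asymptotic normality of $\Tr(R^{2})$, with a centering expressed through the
population spatial-sign covariance matrix. Their proofs extend the resolvent
and martingale analysis of Bai and Silverstein (2004) and also need
second-order expansions of self-normalized moments.

This paper gives a proof in which every approximation is of first order. Let
$F=\Tr(R^{2})$, and let $m_{n}$ be the part of the centering that is of order
$n$. We show that
\[
\E\{(F-m_{n})\varphi(F)\}=\E\{a\,\varphi(F)+b\,\varphi'(F)\}
\]
for every smooth $\varphi$, with explicit random variables $a$ and $b$ of
order one. If $a$ and $b$ were constants, this would be Stein's
characterization of $N(m_{n}+a,b)$. It therefore suffices to find their
limits, which can be read off from a single matrix--vector product.

Proving a CLT by Gaussian integration by parts is an established method; see
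Lytova and Pastur (2009), Chatterjee (2009), and Nourdin and Peccati (2009).
Our contribution is the choice of the vector field to which it is applied,
given by the matrix in \eqref{eq:H}. This choice treats the random
normalization of $R$ exactly.

Section~\ref{sec:model} fixes the setting. Section~\ref{sec:main} states the
identity and the null results, Section~\ref{sec:power} treats local
alternatives, and Section~\ref{sec:conclusion} discusses the scope of the
method. The Appendix is the whole proof of the main theorem. The Supplement
proves the two additional results, neither of which is used in the Appendix.

\section{Model and Test Statistic}\label{sec:model}

\subsection{Model Specification}

We use the model and notation of HKK. The data form the $n\times T$ matrix
\[
X=U^{1/2}Z\Gamma^{1/2},
\]
with rows $x_{1}',\ldots,x_{n}'$. The positive definite matrix $U$ describes
dependence across units, and $\Gamma$ describes dependence over time. Put
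$\lambda=T/n$, $\tau_{k,T}=\Tr(\Gamma^{k})/T$, $D=\Gamma-\tau_{2,T}I_{T}$, and
\[
K_{T}=\frac{1}{T}\Tr(\Gamma^{2}D^{2})
=\tau_{4,T}-2\tau_{2,T}\tau_{3,T}+\tau_{2,T}^{3}\geq0 .
\]

\subsection{Hypotheses and Test Statistic}

Let $q_{i}=\Vert x_{i}\Vert^{2}$ and $u_{i}=x_{i}/\sqrt{q_{i}}$. The sample
correlation matrix $R$ has entries $r_{ij}=u_{i}'u_{j}$, so
\[
F=\Tr(R^{2})=n+\sum_{i\neq j}(u_{i}'u_{j})^{2}.
\]
Rescaling a row does not change $F$. We may therefore replace $U$ by its
correlation matrix $R_{\ast}$, and the null hypothesis is
$H_{0}:R_{\ast}=I_{n}$. The statistic of HKK is $LM=(F-\mu_{n})/\sigma_{n}$,
where
\[
m_{n}=n+\frac{n-1}{\lambda}\tau_{2,T},\qquad
\mu_{n}=m_{n}+\frac{4(n-1)}{n\lambda^{2}}(\tau_{2,T}^{2}-\tau_{3,T}),\qquad
\sigma_{n}^{2}=\frac{4\tau_{2,T}^{2}}{\lambda^{2}}+\frac{8K_{T}}{\lambda^{3}}.
\]

\subsection{Assumptions}

\begin{assumption}
(Gaussianity) $Z$ is an $n\times T$ matrix of independent standard normal
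variables.
\end{assumption}

\begin{assumption}
(Bounded temporal spectrum) $\Gamma$ is nonrandom and positive semidefinite,
$\Tr(\Gamma)=T$, and $\Vert\Gamma\Vert_{op}\leq K_{\Gamma}$ for a constant
$K_{\Gamma}$.
\end{assumption}

\begin{assumption}
(Proportional growth) $n\to\infty$, and $\lambda$ tends to a finite positive
limit.
\end{assumption}

\begin{remark}[Comparison with the assumptions of HKK]
HKK take $\Gamma=(\gamma_{|t-s|})$ with $\gamma_{0}=1$ and
$\sum_{h}|\gamma_{h}|<\infty$. This implies Assumption~2 with
$K_{\Gamma}=1+2\sum_{h\geq1}|\gamma_{h}|$. The other two assumptions are the
same as theirs. The matrix $\Gamma$ may be singular. Since $\tau_{2,T}\geq1$,
we always have $\sigma_{n}\geq2/\lambda$.
\end{remark}

For a random scalar or vector $Y$, write $Y=O_{\ast}(\epsilon_{n})$ if, for
each fixed $p\geq1$, $(\E\Vert Y\Vert^{p})^{1/p}\leq C_{p}\epsilon_{n}$ for
all large $n$. Such bounds are uniform in any row indices. Write
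\[
Y\approx\widetilde{Y}\quad\text{if}\quad Y=O_{\ast}(1)\ \text{ and }\
Y-\widetilde{Y}=O_{\ast}(n^{-1/2}).
\]
By the inequalities of H\"older and Minkowski, the relation $\approx$ is
preserved by sums, products, inner products, averages over rows, and
multiplication by $\Gamma$.

\section{Main Results}\label{sec:main}

\subsection{An exact identity}

The only approximation to the diagonal normalization that we need is the
following.

\begin{lemma}[Diagonal Concentration]\label{lem:diag}
Under Assumptions 2--3, let $x\sim N(0,\Gamma)$, $q=\Vert x\Vert^{2}$, and
$u=x/\sqrt{q}$. Then $\E(T/q)^{p}\leq C_{p}$ whenever $T\geq4pK_{\Gamma}$.
Moreover, for nonrandom $B$ with $\Vert B\Vert_{op}=O(1)$,
\[
T/q\approx1,\qquad u'Bu\approx\Tr(\Gamma B)/T .
\]
\end{lemma}

Put $c=(n-1)/T$ and $w_{i}=u_{i}'\Gamma u_{i}$, and define
\begin{equation}\label{eq:H}
A_{i}=\sum_{j\neq i}u_{j}u_{j}',\qquad
\theta_{i}=\frac{1}{T}\sum_{j\neq i}w_{j}+c\,\tau_{2,T},\qquad
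H_{i}=A_{i}+c\,\Gamma-\theta_{i}I_{T}.
\end{equation}
We drop the subscript when $i=1$, and we set $v=Au-(u'Au)u$.

\begin{lemma}[Stein Identity]\label{lem:identity}
Under Assumptions 1--2 and $H_{0}$, if $T\geq8K_{\Gamma}$, then for every
continuously differentiable $\varphi$,
\begin{equation}\label{eq:identity}
\E\{(F-m_{n})\varphi(F)\}=\E\{a\,\varphi(F)+b\,\varphi'(F)\},
\end{equation}
where
\[
a=-\frac{2n}{q}\,u'\Gamma Hu,\qquad b=\frac{4n}{q}\,v'\Gamma Hu .
\]
\end{lemma}

\begin{remark}[Interpretation of Lemma~\ref{lem:identity}]
The starting point is $F-n=\sum_{i}u_{i}'A_{i}u_{i}$. Integrating by parts in
this sum would leave the terms $\Tr(\Gamma A_{i})/q_{i}$, whose total is of
order $n$ and fluctuates as much as $F$ does. Subtracting a multiple of
$I_{T}$ from each $A_{i}$ removes these traces, but lowers the sum by
$c\sum_{j}w_{j}$. The term $c\,\Gamma$ restores exactly this amount, and
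removing its own trace costs only the constant $nc\,\tau_{2,T}=m_{n}-n$.
\end{remark}

\begin{lemma}[Limits of the Coefficients]\label{lem:limits}
Under Assumptions 1--3 and $H_{0}$,
\[
a\approx\mu_{n}-m_{n},\qquad b\approx\sigma_{n}^{2}.
\]
\end{lemma}

\begin{remark}[Interpretation of Lemma~\ref{lem:limits}]
Regressing the other rows on their inner products with $u$ gives
$Au\approx c\,\Gamma u+\xi$, where $\xi$ is conditionally Gaussian noise. The
noise produces the variance term $4\tau_{2,T}^{2}/\lambda^{2}$. The systematic
part enters $v$ and $Hu$ through $Du$, and produces both the centering
correction and $8K_{T}/\lambda^{3}$. HKK meet the same matrix $\Gamma D$ in
their first-order Hoeffding projection.
\end{remark}

\subsection{Central limit theorem}

\begin{theorem}[Null CLT]\label{thm:clt}
Under Assumptions 1--3 and $H_{0}$, the total variation distance between the
law of $LM$ and $N(0,1)$ is $O(n^{-1/2})$. In particular,
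$LM\overset{d}{\longrightarrow}N(0,1)$.
\end{theorem}

The last assertion is Theorem~1 of HKK.

\begin{remark}[Relation to Schott (2005)]
The case $\Gamma=I_{T}$ gives a finite-sample check of \eqref{eq:identity}.
Here $H=A-cI_{T}$, and $q$ is independent of $u_{1},\ldots,u_{n}$ with
$\E(1/q)=1/(T-2)$. The identity reduces to
\[
\E\{(F-m_{n})\varphi(F)\}=\frac{4n}{T}\E\{\Vert v\Vert^{2}\varphi'(F)\}.
\]
Also $\E\Vert v\Vert^{2}=(n-1)\E(r_{12}^{2}-r_{12}^{4})
=(n-1)(T-1)/\{T(T+2)\}$. Taking $\varphi(s)=1$ and $\varphi(s)=s$ gives the
mean $m_{n}$ and the variance $4n(n-1)(T-1)/\{T^{2}(T+2)\}$. These are
Schott's exact moments for data with known means.
\end{remark}

\subsection{Null mean and variance}

Theorem~\ref{thm:clt} is proved without computing any moment of $F$. The
expansions in Lemmas~2 and~3 of HKK can nevertheless be recovered from
\eqref{eq:identity} by taking $\varphi$ constant or linear.

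\begin{proposition}[Null Moments]\label{prop:moments}
Under Assumptions 1--3 and $H_{0}$,
\[
\E F=\mu_{n}+O(n^{-1}),\qquad\Var(F)=\sigma_{n}^{2}+O(n^{-1}).
\]
\end{proposition}

\section{Power of the LM Test}\label{sec:power}

Leung and Shao (2019) determine the asymptotic power of the test when
$\Gamma=I_{T}$. Under serial correlation, HKK (Thm.~2) obtain the following
limit by coupling the null and alternative statistics and estimating their
difference term by term.

\begin{theorem}[CLT Under Local Alternatives]\label{thm:power}
Under Assumptions 1--3, if $s_{n}=\Vert R_{\ast}-I_{n}\Vert_{F}^{2}$ is
bounded, then $LM-s_{n}/\sigma_{n}\overset{d}{\longrightarrow}N(0,1)$.
\end{theorem}

We deduce this from Theorem~\ref{thm:clt} by Gaussian interpolation, a device
that goes back to Slepian (1962). Because $R_{\ast}-I_{n}$ has zero diagonal,
only mixed second derivatives in two different rows occur, and each of these
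involves a single correlation $r_{ij}$.

\section{Conclusion and Discussion}\label{sec:conclusion}

The null CLT for the LM statistic follows from an exact identity and a law of
large numbers. The identity removes the terms of order $n$ before any
approximation is made, which is why first-order estimates suffice for
corrections that otherwise appear at second order.

The argument depends on Gaussianity, both in the integration by parts and in
the regression step. Like the theorem of HKK, it concerns the oracle
statistic, in which the $\tau_{k,T}$ are known. We have not treated estimated
spectral moments or fixed alternatives, and we do not claim that the rate in
Theorem~\ref{thm:clt} is sharp.

\section*{References}

\begingroup
\setlength{\leftskip}{2em}\setlength{\parindent}{-2em}
\setlength{\parskip}{0.4\baselineskip}

\hspace*{-2em}Bai, Z. D., \& Silverstein, J. W. (2004). CLT for linear spectral
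statistics of large-dimensional sample covariance matrices. \textit{The Annals
of Probability}, \textit{32}(1A), 553--605.

Breusch, T. S., \& Pagan, A. R. (1980). The Lagrange multiplier test and its
applications to model specification in econometrics. \textit{The Review of
Economic Studies}, \textit{47}(1), 239--253.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e
inequalities. \textit{Probability Theory and Related Fields}, \textit{143},
1--40.

Chen, L. H. Y., Goldstein, L., \& Shao, Q.-M. (2011). \textit{Normal
approximation by Stein's method}. Springer.

Chen, Y., \& Shao, Q.-M. (2012). Berry--Esseen inequality for unbounded
exchangeable pairs. In \textit{Probability approximations and beyond}
(pp.~13--30). Springer.

Davidson, K. R., \& Szarek, S. J. (2001). Local operator theory, random
matrices and Banach spaces. In \textit{Handbook of the geometry of Banach
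spaces} (Vol.~1, pp.~317--366). North-Holland.

Hounyo, U., Kao, C., \& Kim, M. S. (2026). \textit{A high-dimensional LM test
for cross-sectional independence with serially correlated data}
(arXiv:2611.02308).

Leung, D., \& Shao, Q.-M. (2019). Asymptotic power of Rao's score test for
independence in high dimensions. \textit{Bernoulli}, \textit{25}(1), 241--263.

Li, W., Wang, Q., Yao, J., \& Zhou, W. (2022). On eigenvalues of a
high-dimensional spatial-sign covariance matrix. \textit{Bernoulli},
\textit{28}(1), 606--637 (arXiv:1901.10549).

Li, W., \& Zhou, W. (2017). \textit{On spectral properties of high-dimensional
spatial-sign covariance matrices in elliptical distributions with
applications} (arXiv:1705.06427).

Lytova, A., \& Pastur, L. (2009). Central limit theorem for linear eigenvalue
statistics of random matrices with independent entries. \textit{The Annals of
Probability}, \textit{37}(5), 1778--1840.

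Nourdin, I., \& Peccati, G. (2009). Stein's method on Wiener chaos.
\textit{Probability Theory and Related Fields}, \textit{145}, 75--118.

Schott, J. R. (2005). Testing for complete independence in high dimensions.
\textit{Biometrika}, \textit{92}(4), 951--956.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise.
\textit{Bell System Technical Journal}, \textit{41}(2), 463--501.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal
distribution. \textit{The Annals of Statistics}, \textit{9}(6), 1135--1151.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in
independent variables. \textit{Theory of Probability and Its Applications},
\textit{5}(3), 302--305.

\endgroup

\newpage
\appendix
\numberwithin{equation}{section}

\noindent This Appendix proves Lemmas~\ref{lem:diag}--\ref{lem:limits} and
Theorem~\ref{thm:clt}. It uses four standard facts, in which $z$ is a standard
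normal vector of any dimension.

\begin{itemize}
\item[(G1)] $\E\{z_{k}g(z)\}=\E\{\partial_{k}g(z)\}$ if $g$ is continuously
differentiable and $g(z)$ and $\nabla g(z)$ are square integrable (Stein,
1981). The proof works on each line parallel to the $k$th axis. Hence $g$ may
be singular on finitely many subspaces of codimension at least two, since
almost every such line misses them.

\item[(G2)] $\E|z'Bz-\Tr B|^{p}\leq C_{p}\Vert B\Vert_{F}^{p}$ for nonrandom
$B$ and $p\geq2$ (Whittle, 1960).

\item[(G3)] $P(\Vert Z\Vert_{op}>\sqrt{n}+\sqrt{T}+t)\leq e^{-t^{2}/2}$ for
$t\geq0$ (Davidson \& Szarek, 2001, Thm.~II.13). Hence
$\Vert Z\Vert_{op}=O_{\ast}(\sqrt{n})$.

\item[(G4)] Let $N\sim N(0,1)$. For each continuous
$\ell:\mathbb{R}\to[0,1]$, the equation $f'(s)-sf(s)=\ell(s)-\E\ell(N)$ has a
continuously differentiable solution with $|f|\leq\sqrt{\pi/2}$ and
$|f'|\leq2$ (Chen, Goldstein, \& Shao, 2011, Lemma~2.4).
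\end{itemize}

\section{Proof of Lemma 1}

In an eigenbasis of $\Gamma$, $q/T=\sum_{t}(\nu_{t}/T)z_{t}^{2}$, where the
eigenvalues $\nu_{t}\in[0,K_{\Gamma}]$ sum to $T$. Apply the weighted
arithmetic--geometric mean inequality, and then Jensen's inequality with the
exponents $4p\nu_{t}/T\leq1$:
\[
\E(T/q)^{p}\leq\prod_{t}\E|z_{t}|^{-2p\nu_{t}/T}
\leq\left(\E|z_{1}|^{-1/2}\right)^{4p}<\infty .
\]
By (G2), $x'Bx/T\approx\Tr(\Gamma B)/T$, and in particular $q/T\approx1$. The
claims now follow from $T/q-1=(T/q)(1-q/T)$ and $u'Bu=(T/q)(x'Bx/T)$. \eop

\section{Proof of Lemma 2}

\emph{Step 1: Algebra.} The matrix $H_{i}$ does not involve $x_{i}$, and
$\Tr(\Gamma H_{i})=0$ by the choice of $\theta_{i}$. Since
$\sum_{i}\theta_{i}=c\sum_{i}w_{i}+nc\,\tau_{2,T}$,
\[
\sum_{i}u_{i}'H_{i}u_{i}=(F-n)+c\sum_{i}w_{i}-\sum_{i}\theta_{i}=F-m_{n}.
\]
The rows are i.i.d.\ $N(0,\Gamma)$, so the left side of \eqref{eq:identity}
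equals $n\,\E\{u'Hu\,\varphi(F)\}$.

\emph{Step 2: Integration by parts.} Let $H$ be any fixed symmetric matrix
with $\Tr(\Gamma H)=0$. Let $g$ be continuously differentiable on
$\{x\neq0\}$, with $g$ and $\sqrt{q}\,\nabla g$ bounded. The vector field
$V(x)=g(x)Hx/q$ has Jacobian
\[
\partial V=\frac{g}{q}H-\frac{2g}{q}Huu'+\frac{1}{\sqrt{q}}Hu(\nabla g)'.
\]
Both $V$ and $\partial V$ are square integrable by Lemma~\ref{lem:diag}. With
$x=\Gamma^{1/2}z$, the singular set $\{x=0\}$ has codimension
$\operatorname{rank}\Gamma\geq T/K_{\Gamma}\geq2$. Thus (G1) gives
$\E(x'V)=\E\Tr(\Gamma\,\partial V)$. The first term of $\partial V$ contributes
nothing to this trace, so
\begin{equation}\label{eq:ibp}
\E(u'Hu\,g)=\E\left\{-\frac{2}{q}\,u'\Gamma Hu\,g
+\frac{1}{\sqrt{q}}(\nabla g)'\Gamma Hu\right\}.
\end{equation}
Now condition on $x_{2},\ldots,x_{n}$. As a function of $x=x_{1}$, $F$ equals
$2x'Ax/q$ plus a constant. It is bounded, and $\nabla F=4v/\sqrt{q}$. Apply
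\eqref{eq:ibp} with $H=H_{1}$ and $g=\varphi(F)$, multiply by $n$, and average
over the other rows. This gives \eqref{eq:identity}. \eop

\section{Proof of Lemma 3}

\emph{Step 1: Removing the denominators.} Let $Y$ be $X$ without its first
row, and let $h=Yu$. Given $x_{1}$, the entries $h_{j}=x_{j}'u$, $j\geq2$, are
i.i.d.\ $N(0,w)$, where $0<w\leq K_{\Gamma}$ almost surely. We have
\[
Au=\sum_{j\geq2}\frac{h_{j}x_{j}}{q_{j}}=\frac{Y'h}{T}+\frac{Y'\eta}{T},
\qquad\eta_{j}=h_{j}\left(\frac{T}{q_{j}}-1\right).
\]
Each $\eta_{j}$ is $O_{\ast}(n^{-1/2})$ by Lemma~\ref{lem:diag}, so
$\eta=O_{\ast}(1)$. By (G3), $\Vert Y\Vert_{op}=O_{\ast}(\sqrt{n})$. Hence
$Au\approx Y'h/T$.

\emph{Step 2: Regression.} Write $x_{j}=h_{j}\Gamma u/w+e_{j}$. Given $x_{1}$,
the residuals $e_{j}$ are independent of $h$ and i.i.d.\ $N(0,\Sigma)$, where
$\Sigma=\Gamma-\Gamma uu'\Gamma/w\preceq\Gamma$. Therefore
\[
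\frac{Y'h}{T}=\frac{\Vert h\Vert^{2}}{Tw}\,\Gamma u+\xi,\qquad
\xi=\frac{\Vert h\Vert}{T}\,e,\qquad
e=\frac{1}{\Vert h\Vert}\sum_{j\geq2}h_{j}e_{j},
\]
and $e\sim N(0,\Sigma)$ given $(x_{1},h)$. Since
$\Vert h\Vert^{2}/w\sim\chi_{n-1}^{2}$ and $w\approx\tau_{2,T}$, we have
$\Vert h\Vert^{2}/(Tw)\approx c$ and $\Vert h\Vert^{2}/T\approx c\,\tau_{2,T}$.
For fixed $k\geq0$, $u'\Gamma^{k}e$ is conditionally centered normal with
bounded variance. Also
$\Tr(\Gamma\Sigma)=T\tau_{2,T}-u'\Gamma^{3}u/w=T\tau_{2,T}+O(1)$, so (G2),
applied conditionally, gives $e'\Gamma e/T\approx\tau_{2,T}$. Altogether,
\begin{equation}\label{eq:Au}
Au\approx c\,\Gamma u+\xi,\qquad u'\Gamma^{k}\xi\approx0,\qquad
\xi'\Gamma\xi\approx c\,\tau_{2,T}^{2}.
\end{equation}

\emph{Step 3: Substitution.} By \eqref{eq:Au} and Lemma~\ref{lem:diag},
$u'Au\approx c\,\tau_{2,T}$ and $\theta\approx2c\,\tau_{2,T}$. Hence
\[
v\approx cDu+\xi,\qquad Hu\approx2cDu+\xi .
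\]
Taking inner products and using \eqref{eq:Au} and Lemma~\ref{lem:diag} again,
\begin{equation}\label{eq:values}
\begin{aligned}
u'\Gamma Hu&\approx2c\,u'\Gamma Du\approx2c(\tau_{3,T}-\tau_{2,T}^{2}),\\
v'\Gamma Hu&\approx\xi'\Gamma\xi+2c^{2}u'D\Gamma Du
\approx c\,\tau_{2,T}^{2}+2c^{2}K_{T}.
\end{aligned}
\end{equation}
The lemma follows because $n/q\approx1/\lambda$ and $c=(n-1)/(n\lambda)$. \eop

\section{Proof of Theorem 1}

Take $\ell$ and $f$ as in (G4). Lemma~\ref{lem:identity} with
$\varphi(s)=f((s-\mu_{n})/\sigma_{n})$ gives
\[
\E\{LM\,f(LM)\}=\E\left\{\frac{a-(\mu_{n}-m_{n})}{\sigma_{n}}f(LM)
+\frac{b}{\sigma_{n}^{2}}f'(LM)\right\}.
\]
Since $\E\ell(LM)-\E\ell(N)=\E\{f'(LM)-LM\,f(LM)\}$,
\[
|\E\ell(LM)-\E\ell(N)|\leq
\sqrt{\frac{\pi}{2}}\;\frac{\E|a-(\mu_{n}-m_{n})|}{\sigma_{n}}
+\frac{2\,\E|b-\sigma_{n}^{2}|}{\sigma_{n}^{2}} .
\]
The right side is $O(n^{-1/2})$ by Lemma~\ref{lem:limits} and
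$\sigma_{n}\geq2/\lambda$. The supremum of the left side over continuous
$\ell:\mathbb{R}\to[0,1]$ is the total variation distance. \eop

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\Alph{section}}

\begin{center}
{\Large Supplement}
\end{center}

\noindent This Supplement proves Proposition~\ref{prop:moments} and
Theorem~\ref{thm:power}.

\section{Proof of Proposition 1}

Call a scalar $W$ \emph{regular with value} $\omega$ if $\omega$ is nonrandom,
$W\approx\omega$, and $\E W=\omega+O(n^{-1})$. Sums and products of regular
variables are regular, with the corresponding values, because
\[
W_{1}W_{2}-\omega_{1}\omega_{2}
=\omega_{2}(W_{1}-\omega_{1})+\omega_{1}(W_{2}-\omega_{2})+O_{\ast}(n^{-1}).
\]

\emph{Step 1: One row.} The identity $T/q=1+(1-q/T)+(T/q)(1-q/T)^{2}$ shows
that $T/q$ is regular with value $1$. Let $M=T\,\E(uu')$. Uniformly over unit
vectors $s$, both $s'u$ and $s'\Gamma u$ are $O_{\ast}(n^{-1/2})$. Applying
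\eqref{eq:ibp} to $g=1$ and the matrix $ss'-(s'\Gamma s/T)I_{T}$ gives
\[
s'(M-\Gamma)s=-2\,\E\left[\frac{T}{q}
\left\{(u'\Gamma s)(s'u)-\frac{w\,s'\Gamma s}{T}\right\}\right]=O(n^{-1}).
\]
Thus $\Vert M-\Gamma\Vert_{op}=O(n^{-1})$. It follows that $u'Bu$ in
Lemma~\ref{lem:diag} is regular with value $\Tr(\Gamma B)/T$, and that
$\theta$ is regular with value $2c\,\tau_{2,T}$.

\emph{Step 2: The means of $a$ and $b$.} Put $y=Au=\sum_{j\geq2}r_{1j}u_{j}$.
By independence of the rows and Step~1,
\begin{align*}
\E(u'\Gamma^{k}y)&=c\,\E(u'\Gamma^{k}Mu)=c\,\tau_{k+2,T}+O(n^{-1}),\\
\E(y'\Gamma y)&=c\,\E(w\,u'Mu)+\frac{c(n-2)}{T}\E(u'M\Gamma Mu)
=c\,\tau_{2,T}^{2}+c^{2}\tau_{4,T}+O(n^{-1}).
\end{align*}
By \eqref{eq:Au}, these variables are regular with the displayed values. Hence
\begin{align*}
u'\Gamma Hu&=u'\Gamma y+c\,u'\Gamma^{2}u-\theta w,\\
v'\Gamma Hu&=y'\Gamma y+c\,u'\Gamma^{2}y-\theta\,u'\Gamma y-(u'y)\,u'\Gamma Hu
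\end{align*}
are regular, and substitution shows that their values are the final
expressions in \eqref{eq:values}. Therefore $\E a=\mu_{n}-m_{n}+O(n^{-1})$ and
$\E b=\sigma_{n}^{2}+O(n^{-1})$. Taking $\varphi(s)=1$ and $\varphi(s)=s-\E F$
in \eqref{eq:identity} yields
\begin{equation}\label{eq:moments}
\E F=\mu_{n}+O(n^{-1}),\qquad\Var(F)=\sigma_{n}^{2}+\Cov(a,F)+O(n^{-1}).
\end{equation}

\emph{Step 3: The covariance.} We have $a=n\sum_{j\geq2}k_{1j}$, where
\[
k_{ij}=-\frac{2}{q_{i}}\left\{r_{ij}\,u_{i}'\Gamma u_{j}
+\frac{u_{i}'\Gamma^{2}u_{i}-(w_{j}+\tau_{2,T})w_{i}}{T}\right\}
=O_{\ast}(n^{-2}).
\]
By exchangeability, $\Cov(a,F)=\Cov(\bar{a},F)$ with
$\bar{a}=\sum_{i\neq j}k_{ij}$. The matrix $\widetilde{M}=T^{2}\E(uu'/q)$ has
bounded operator norm, because $s'u=O_{\ast}(n^{-1/2})$, and
\begin{align*}
T^{2}\E(k_{12}\mid x_{1})&=-2(T/q)
\{u'\Gamma Mu+u'\Gamma^{2}u-(\E w+\tau_{2,T})w\},\\
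T^{2}\E(k_{12}\mid x_{2})&=-2u_{2}'\widetilde{M}\Gamma u_{2}
+2w_{2}\,\E(Tw/q)+\text{constant}.
\end{align*}
Both right sides have variance $O(n^{-1})$ by Lemma~\ref{lem:diag}. Two terms
of $\bar{a}$ therefore have covariance $O(n^{-5})$ if they share exactly one
index. The covariance is $O(n^{-4})$ if they share both, and zero if they
share neither. Hence $\Var(\bar{a})=O(n^{-2})$, and
$|\Cov(a,F)|\leq Cn^{-1}\Var(F)^{1/2}$. Inserting this in \eqref{eq:moments}
shows first that $\Var(F)$ is bounded, and then that it equals
$\sigma_{n}^{2}+O(n^{-1})$. \eop

\section{Proof of Theorem 2}

\emph{Step 1: Interpolation.} Put $E=R_{\ast}-I_{n}$. Let $X^{(0)}$ and
$X^{(1)}$ be independent panels with $U=I_{n}$ and $U=R_{\ast}$, and for
$0\leq t\leq1$ let $X=\sqrt{1-t}\,X^{(0)}+\sqrt{t}\,X^{(1)}$. This panel
follows the model with $U=I_{n}+tE$, which has unit diagonal and bounded
operator norm. Each row is $N(0,\Gamma)$, so
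$d_{i}=T/q_{i}-1=O_{\ast}(n^{-1/2})$. All bounds below are uniform in $t$.

Let $\psi(t)=\E\exp(\mathrm{i}\omega F)$ for real $\omega$, and let
$\nabla_{i}$ be the gradient in $x_{i}$. Differentiating in $t$ and applying
(G1) gives
\begin{equation}\label{eq:interp}
\psi'(t)=\tfrac{1}{2}\,\E\{(\mathrm{i}\omega J-\omega^{2}L)
e^{\mathrm{i}\omega F}\},
\end{equation}
where
\[
J=\sum_{i\neq j}E_{ij}\Tr(\Gamma\,\nabla_{i}\nabla_{j}'F),\qquad
L=\sum_{i\neq j}E_{ij}(\nabla_{i}F)'\Gamma\,\nabla_{j}F .
\]
For large $n$ this is justified, in integrated form, by Fubini's theorem.
Almost surely no row vanishes anywhere on the path, because $x_{i}^{(0)}$ and
$x_{i}^{(1)}$ are linearly independent, and the first two derivatives of $F$
are square integrable uniformly in $t$ by Lemma~\ref{lem:diag}.

\emph{Step 2: The term $L$.} Let $Q=\diag(q_{1},\ldots,q_{n})$. The matrix with
rows $(\nabla_{i}F)'$ is
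\[
G=4Q^{-1/2}\{R-\diag(R^{2})\}Q^{-1/2}X .
\]
We have $\Vert TQ^{-1}\Vert_{op}\leq1+(\sum_{i}d_{i}^{2})^{1/2}=O_{\ast}(1)$.
By (G3), the operator norms of $Q^{-1/2}X$ and of $R=Q^{-1/2}XX'Q^{-1/2}$ are
then $O_{\ast}(1)$, so $\Vert G\Vert_{op}=O_{\ast}(n^{-1/2})$. Thus
\[
|L|=|\Tr(EG\Gamma G')|\leq\sqrt{n}\,\Vert E\Vert_{F}K_{\Gamma}
\Vert G\Vert_{op}^{2}=O_{\ast}(n^{-1/2}).
\]

\emph{Step 3: The term $J$.} For nonrandom $n\times n$ matrices $B$ and
$k=0,1$, (G2) gives
\begin{equation}\label{eq:quad}
T^{-1}\Tr(BX\Gamma^{k}X')=\tau_{k+1,T}\Tr\{B(I_{n}+tE)\}
+O_{\ast}(n^{-1/2}\Vert B\Vert_{F}).
\end{equation}
Let $S=XX'/T$ and $\epsilon_{ij}=|E_{ij}|+n^{-1/2}$. For $i\neq j$, it follows
that $S_{ij}$, $r_{ij}$, and $u_{i}'\Gamma u_{j}$ are
$O_{\ast}(\epsilon_{ij})$. The only term of $F$ involving both $x_{i}$ and
$x_{j}$ is $2r_{ij}^{2}$. With $P_{i}=I_{T}-u_{i}u_{i}'$, we have
$\nabla_{i}r_{ij}=P_{i}u_{j}/\sqrt{q_{i}}$ and
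$\nabla_{i}\nabla_{j}'r_{ij}=P_{i}P_{j}/\sqrt{q_{i}q_{j}}$. Hence
\begin{align*}
\Tr(\Gamma\,\nabla_{i}\nabla_{j}'F)
&=\frac{4}{\sqrt{q_{i}q_{j}}}
\{u_{i}'P_{j}\Gamma P_{i}u_{j}+r_{ij}\Tr(\Gamma P_{i}P_{j})\}\\
&=4S_{ij}(1+d_{i}+d_{j})+O_{\ast}(\epsilon_{ij}/n).
\end{align*}
Here we used $u_{i}'P_{j}\Gamma P_{i}u_{j}=u_{i}'\Gamma u_{j}+O(|r_{ij}|)$,
$\Tr(\Gamma P_{i}P_{j})=T+O(1)$, and
$Tr_{ij}/\sqrt{q_{i}q_{j}}=S_{ij}(1+d_{i})(1+d_{j})$. Since
$\sum_{i\neq j}|E_{ij}|\epsilon_{ij}=O(\sqrt{n})$ by Cauchy--Schwarz,
\[
J=4\Tr(ES)+8\sum_{i}d_{i}(ES)_{ii}+O_{\ast}(n^{-1/2}).
\]
Let $\rho_{i}$ be the Euclidean norm of the $i$th row of $E$. By
\eqref{eq:quad}, $\Tr(ES)\approx ts_{n}$ and
$(ES)_{ii}=O_{\ast}(\rho_{i}^{2}+n^{-1/2}\rho_{i})$. Because
$\sum_{i}\rho_{i}^{2}=s_{n}$ and $\sum_{i}\rho_{i}\leq\sqrt{ns_{n}}$, we
obtain $J\approx4ts_{n}$.

\emph{Step 4: Integration.} Equation \eqref{eq:interp} now reads
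$\psi'(t)=2\mathrm{i}\omega ts_{n}\psi(t)+O(n^{-1/2})$, uniformly for bounded
$\omega$. Multiplying by $e^{-\mathrm{i}\omega t^{2}s_{n}}$ and integrating
over $[0,1]$ gives
\[
e^{-\mathrm{i}\omega s_{n}}\psi(1)=\psi(0)+O(n^{-1/2}).
\]
Since $1/\sigma_{n}$ is bounded, the characteristic function of
$LM-s_{n}/\sigma_{n}$ under the alternative differs at each point by
$O(n^{-1/2})$ from that of $LM$ under $H_{0}$. Theorem~\ref{thm:clt} and
L\'evy's continuity theorem complete the proof. \eop

\end{document}
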